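# A short proof of the identification theorem for the optimal partition of semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a semidefinite optimization problem whose primal and dual are both strictly feasible. Mohammad-Nezhad and Terlaky proved that the eigenvalues of a feasible solution on or near the central path split into three groups once the duality gap is small, and that the corresponding eigenspaces approximate the optimal partition. Their proof rests on the error bounds of Hoffman and Sturm. We give a short proof that invokes no error bound. It follows one number, the trace of the solution outside the current face, through facial reduction, and each step is one application of the Cauchy–Schwarz inequality. The central path and its neighborhoods are treated together. The argument also bounds the distance from the eigenspaces to the optimal partition without assuming that the optimal solution is unique.

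**KEYWORDS**

Semidefinite optimization; Optimal partition; Central path; Facial reduction; Degree of singularity

## 1. Introduction

Let $C,A^1,\dots,A^m$ be symmetric $n\times n$ matrices, let $b\in\mathbb R^m$, and write $X\bullet S:=\operatorname{trace}(XS)$. We study the pair of semidefinite optimization (SDO) problems

$$
(P)\quad \min\{C\bullet X \mid A^i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},
$$

$$
(D)\quad \max\Big\{b^Ty \;\Big|\; \sum_{i=1}^m y_iA^i+S=C,\ S\succeq0\Big\}.
$$

Two assumptions are in force in every statement below.

**Assumption 1.** The matrices $A^1,\dots,A^m$ are linearly independent.

**Assumption 2.** Some feasible solution $(X^\circ,y^\circ,S^\circ)$ has $X^\circ,S^\circ\succ0$.

For a feasible $(X,y,S)$, put $\mu:=X\bullet S/n$. We use the following standard consequences of the assumptions (de Klerk 2006, Chapters 2 and 3). The optimal sets $\mathcal P^*$ and $\mathcal D^*$ are nonempty and compact, and the optimal values agree. For each $\mu>0$ there is a unique feasible solution $(X^\mu,y^\mu,S^\mu)$ with $X^\mu S^\mu=\mu I$. These solutions form the central path.

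For $\xi\ge1$ we work in the neighborhood

$$
\mathcal W(\xi):=\{(X,y,S)\text{ feasible}\mid X,S\succ0,\ \lambda_{\min}(XS)\ge\mu/\xi\}. \tag{1}
$$

Since $\mu$ is the mean of the eigenvalues of $XS$, the set $\mathcal W(1)$ is the central path. For the same reason, $\mathcal W(\xi)$ contains all strictly feasible solutions with $\lambda_{\max}(XS)\le\xi\lambda_{\min}(XS)$.

### 1.1. Motivation and related works

In linear optimization, the sizes of the coordinates of a central solution with small $\mu$ reveal which variables are positive somewhere on the optimal set (Roos et al. 2005). In SDO this information is carried by three orthogonal subspaces $\mathcal B,\mathcal T,\mathcal N$, the optimal partition (Goldfarb and Scheinberg 1998). Mohammad-Nezhad and Terlaky (2018), cited below as MT, showed how to approximate them from the eigenvectors of an interior solution. Their main result is Theorem 4.3 of MT, whose versions for the central path are Theorems 3.8 and 3.9. We call it the *identification theorem*. It has recently been used in the analysis of superlinear interior point methods (Mohammad-Nezhad et al. 2026).

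The difficult part is a bound of order $\mu^\gamma$ on the eigenvalues associated with $\mathcal T$. MT estimate the distance to an affine space by the bound of Hoffman (1952), and then the distance to the optimal set by the Hölder error bound of Sturm (2000). They pass to eigenvalues through a trace minimization principle and an inequality of Lu and Pearce (2000).

The closest alternative is Lemma 3.4 of Sremac et al. (2019). It obtains upper bounds on the vanishing eigenvalues by interlacing, but it quotes the block estimates from Sturm's proof, where the difficulty lies. Error bounds of Sturm's type have also been derived from facial residual functions (Lourenço 2017), recently with explicit constants (Nishijima et al. 2026). That approach estimates distances to successive faces and finishes with a Lipschitz error bound on the minimal face.

### 1.2. Contributions

We prove the identification theorem in full (Theorem 3.3). Beyond the standard facts above, we need only the separation theorem, the Cauchy–Schwarz inequality and the Courant–Fischer theorem.

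Error bounds deal with matrices that violate the constraints, and they locate a nearby exact solution. Neither feature is needed here. The given matrix $X$ is feasible and we never move it, so its inner product with each facial reduction certificate is an exact multiple of its optimality gap. Subtracting that certificate from a projection matrix gives the scalar recursion

$$
t_k\le \text{const}\cdot\mu+\text{const}\cdot\sqrt{t_{k-1}},\qquad t_0=0,
$$

where $t_k$ is the trace of $X$ outside the $k$th face. This one inequality replaces both error bounds. It needs no block decomposition, no nearby optimal solution and no convergence result for the central path.

The underlying ideas have earlier sources. Facial reduction is due to Borwein and Wolkowicz (1981). The principle that each reduction step costs one square root is Sturm's. The exponent $2^{1-d}$ that we obtain, where $d$ is the degree of singularity, improves on the $2^{-d}$ of MT, but it already appears in Sturm's block estimates and in Sremac et al. (2019). The short estimate (6) is Lemma 3.3 of MT, which we reprove. Our contribution is the direct proof, together with a proximity bound that does not require uniqueness (Theorem 3.4).

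### 1.3. Organization of the paper

Section 2 defines the optimal partition and the degree of singularity. Section 3 proves the identification theorem and the proximity bound, and gives an example in which the exponent is attained. Section 4 concludes.

### 1.4. Notation

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The eigenvalues of a symmetric matrix $Y$ are $\lambda_{[1]}(Y)\ge\dots\ge\lambda_{[n]}(Y)$. The orthogonal projection onto a subspace $U\subseteq\mathbb R^n$ is $\Pi_U$. Orthogonal complements of sets of matrices are taken within the symmetric matrices.

## 2. The optimal partition and the degree of singularity

Let $\mathcal B$ be the sum of the ranges of all primal optimal $X$, and let $\mathcal N$ be the sum of the ranges of all dual optimal $S$. Complementarity gives $\mathcal B\perp\mathcal N$. With $\mathcal T:=(\mathcal B+\mathcal N)^\perp$, the triple $(\mathcal B,\mathcal T,\mathcal N)$ is the *optimal partition*. Its dimensions are $n_{\mathcal B},n_{\mathcal T},n_{\mathcal N}$. If $\mathcal B=\{0\}$, then every dual feasible solution is optimal, so $\mathcal N=\mathbb R^n$. The same holds with $\mathcal B$ and $\mathcal N$ exchanged.

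The condition number $\sigma$ of MT is the largest number such that some optimal solution $(X^*,y^*,S^*)$ satisfies

$$
X^*\succeq\sigma\Pi_{\mathcal B},\qquad S^*\succeq\sigma\Pi_{\mathcal N}. \tag{2}
$$

It is positive because an average of suitable optimal solutions has ranges $\mathcal B$ and $\mathcal N$. It is finite and attained by compactness. We fix such a solution.

Let $\mathcal L:=\{A^1,\dots,A^m\}^\perp$. The feasible $X$ and $S$ are the positive semidefinite members of $X^*+\mathcal L$ and $S^*+\mathcal L^\perp$. They are optimal exactly when $X\bullet S^*=0$ and $X^*\bullet S=0$, respectively. This description and the neighborhood (1) are unchanged by the exchange

$$
(X,X^*,\mathcal L,\mathcal B)\longleftrightarrow(S,S^*,\mathcal L^\perp,\mathcal N).
$$

Hence each primal statement has a dual counterpart with the same proof.

The certificates of facial reduction lie in the space

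$$
\mathcal M:=\{\beta S^*+W\mid \beta\in\mathbb R,\ W\in\mathcal L^\perp,\ W\bullet X^*=0\}.
$$

Each such $W$ is orthogonal to all of $X^*+\mathcal L$. Thus $Z=\beta S^*+W$ satisfies

$$
Z\bullet X=\beta\,S^*\bullet X\qquad\text{for every feasible }X. \tag{3}
$$

**Definition 2.1.** A *reduction sequence* of length $\ell$ consists of subspaces $\mathbb R^n=U_0\supseteq\dots\supseteq U_\ell=\mathcal B$ and matrices $Z_1,\dots,Z_\ell\in\mathcal M$ with the following property: $v^TZ_kv\ge0$ for all $v\in U_{k-1}$, with equality exactly when $v\in U_k$. Let $d_P$ be the least length of such a sequence. Define $d_D$ symmetrically, and put $d:=\max\{d_P,d_D\}$.

We have $d\ge1$, since $\mathcal B$ and $\mathcal N$ cannot both be $\mathbb R^n$. A sequence can be lengthened by appending zero matrices. The quadratic form of $Z_k$ on $U_{k-1}$ is positive semidefinite with kernel $U_k$. After multiplying $Z_k$ by a large positive number, we may therefore assume

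$$
v^TZ_kv\ge v^T(I-\Pi_{U_k})v\qquad\text{for all }v\in U_{k-1}. \tag{4}
$$

**Remark 1.** The space $\mathcal M$ is the orthogonal complement of $X^*+(\mathcal L\cap\{S^*\}^\perp)$, the affine space that cuts $\mathcal P^*$ out of the semidefinite cone. So $d_P$ and $d_D$ are the degrees of singularity that determine the exponent in MT. One convention differs: Sturm assigns degree $0$, rather than $1$, to the set $\{0\}$ (see Sremac et al. 2019, Section 2.2). Accordingly, the exponent of MT is $2^{-d}$, except when $\mathcal B$ or $\mathcal N$ is $\{0\}$. In that case $d=1$ and their exponent is $1$.

For completeness we prove that reduction sequences exist. This is the usual facial reduction argument, started from $S^*$ as in Pataki (2026).

**Lemma 2.2.** *Reduction sequences exist, and $d\le n_{\mathcal T}+1$.*

*Proof.* Take $Z_1=S^*$ and $U_1=\mathcal N^\perp$, which has dimension $n_{\mathcal B}+n_{\mathcal T}$. It suffices to show that from any subspace $U$ with $\mathcal B\subsetneq U\subseteq\mathcal N^\perp$, one more step leads to a smaller subspace containing $\mathcal B$.

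Let $\mathcal V$ be the space of symmetric matrices with range in $U$. No member of $(X^*+\mathcal L)\cap\mathcal V$ is positive definite on $U$, since it would be an optimal solution with range larger than $\mathcal B$. Separation in $\mathcal V$ gives a nonzero $D\in\mathcal V$ with $D\succeq0$ and $D\bullet Y\le0$ for all $Y\in(X^*+\mathcal L)\cap\mathcal V$. Hence $D\bullet X^*=0$ and

$$
D\in(\mathcal L\cap\mathcal V)^\perp=\mathcal L^\perp+\mathcal V^\perp .
$$

Choose $Z\in\mathcal L^\perp$ with $Z-D\in\mathcal V^\perp$. Then $Z\bullet X^*=0$, so $Z\in\mathcal M$. On $U$, the quadratic form of $Z$ equals that of $D$. It is nonnegative and not identically zero, and it vanishes on $\mathcal B$ because $D\bullet X^*=0$. Its kernel is the required subspace. $\square$

## 3. Identification of the optimal partition on and near the central path

Fix any $\hat\mu>0$. In Sections 3.1 and 3.2, $(X,y,S)$ is an arbitrary feasible solution with $\mu\le\hat\mu$. Centrality is first used in Section 3.3.

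### 3.1. Bounds on $\Pi_{\mathcal N}\bullet X$ and $\Pi_{\mathcal B}\bullet S$

If $(X',y',S')$ is also feasible, then $(X-X')\bullet(S-S')=0$. Equivalently,

$$
X\bullet S'+X'\bullet S=n\mu+X'\bullet S'. \tag{5}
$$

Both terms on the left are nonnegative. Taking $(X',S')=(X^*,S^*)$ and using (2), we get

$$
\sigma\,\Pi_{\mathcal N}\bullet X\le S^*\bullet X\le n\mu,\qquad
\sigma\,\Pi_{\mathcal B}\bullet S\le X^*\bullet S\le n\mu. \tag{6}
$$

Taking $(X',S')=(X^\circ,S^\circ)$, we get

$$
\|X\|_2,\ \|S\|_2\le r:=\frac{n\hat\mu+X^\circ\bullet S^\circ}{\min\{\lambda_{\min}(X^\circ),\lambda_{\min}(S^\circ)\}}. \tag{7}
$$

### 3.2. Bounds on $(I-\Pi_{\mathcal B})\bullet X$ and $(I-\Pi_{\mathcal N})\bullet S$

The first lemma is a coordinate-free form of the familiar bound on the off-diagonal block of a positive semidefinite matrix.

**Lemma 3.1.** *Let $Y\succeq0$, let $P$ be an orthogonal projection, and let $Q=I-P$. Then*

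$$
\|Y-QYQ\|^2\le2\|Y\|_2\,(P\bullet Y).
$$

*Proof.* We have $Y-QYQ=PY+QYP$. The two summands are orthogonal, and each has squared norm at most $\|PY\|^2=P\bullet Y^2\le\|Y\|_2\,(P\bullet Y)$. $\square$

The next lemma is the step that replaces the error bounds.

**Lemma 3.2.** *Let $0<\gamma\le2^{1-d}$. There is a constant $c>0$, depending only on the problem, $\hat\mu$ and $\gamma$, such that every feasible $(X,y,S)$ with $\mu\le\hat\mu$ satisfies*

$$
(I-\Pi_{\mathcal B})\bullet X\le c(n\mu)^\gamma,\qquad
(I-\Pi_{\mathcal N})\bullet S\le c(n\mu)^\gamma. \tag{8}
$$

*Proof.* Fix a reduction sequence of length $d$ that satisfies (4), and let $\beta_k$ be the coefficient of $Z_k$ in (3). Put

$$
P_k:=I-\Pi_{U_k},\qquad E_k:=P_k-Z_k,\qquad t_k:=P_k\bullet X.
$$

Let $Q=\Pi_{U_{k-1}}$. Inequality (4) says that $QE_kQ\preceq0$, so $E_k\bullet QXQ\le0$. Therefore

$$
\begin{aligned}
t_k=Z_k\bullet X+E_k\bullet X
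&\le|\beta_k|\,n\mu+E_k\bullet(X-QXQ)\\
&\le|\beta_k|\,n\mu+\|E_k\|\sqrt{2r\,t_{k-1}}.
\end{aligned} \tag{9}
$$

The first line uses (3) and (6). The second uses the Cauchy–Schwarz inequality, Lemma 3.1 and (7). Since $t_0=0$, induction gives $t_k\le c_k(n\mu)^{2^{1-k}}$, where

$$
c_0:=0,\qquad c_k:=|\beta_k|(n\hat\mu)^{1-2^{1-k}}+\|E_k\|\sqrt{2r\,c_{k-1}}.
$$

As $P_d=I-\Pi_{\mathcal B}$, the first bound in (8) holds for any $c\ge c_d\,(n\hat\mu)^{2^{1-d}-\gamma}$. The second follows by symmetry. $\square$

### 3.3. Approximation of the optimal partition

The Courant–Fischer theorem (Horn and Johnson 2012) states that $\lambda_{[i]}(Y)$ is the minimum, over subspaces of dimension $n-i+1$, of the maximum of $v^TYv$ over unit vectors $v$ in the subspace. It implies that each $\lambda_{[i]}$ is monotone in the order $\succeq$. It also implies that

$$
\lambda_{[n-j+1]}(Y)\le\Pi_U\bullet Y\qquad\text{whenever }Y\succeq0\text{ and }\dim U=j\ge1. \tag{10}
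$$

**Theorem 3.3 (Identification theorem).** *Suppose that Assumptions 1 and 2 hold. Fix $\hat\mu>0$ and $0<\gamma\le2^{1-d}$, and let $c$ be as in Lemma 3.2. Let $\xi\ge1$, and let $(X,y,S)\in\mathcal W(\xi)$ have $\mu\le\hat\mu$.*

*(i) The eigenvalues satisfy*

$$
\lambda_{[n-i+1]}(S)\le\frac{n\mu}{\sigma},\qquad\lambda_{[i]}(X)\ge\frac{\sigma}{n\xi},\qquad i=1,\dots,n_{\mathcal B},
$$

$$
\lambda_{[n-i+1]}(X)\le\frac{n\mu}{\sigma},\qquad\lambda_{[i]}(S)\ge\frac{\sigma}{n\xi},\qquad i=1,\dots,n_{\mathcal N},
$$

$$
\frac{\mu}{c\,\xi(n\mu)^\gamma}\le\lambda_{[i]}(X),\ \lambda_{[n-i+1]}(S)\le c(n\mu)^\gamma,\qquad i=n_{\mathcal B}+1,\dots,n_{\mathcal B}+n_{\mathcal T}.
$$

*(ii) Suppose in addition that*

$$
\mu<\min\left\{\frac1n\Big(\frac{\sigma}{c\,n\,\xi}\Big)^{1/\gamma},\ \frac{\sigma^2}{n^2\xi}\right\}. \tag{11}
$$

*Then the intervals*

$$
\Big(0,\frac{n\mu}{\sigma}\Big],\qquad\Big[\frac{\mu}{c\,\xi(n\mu)^\gamma},\ c(n\mu)^\gamma\Big],\qquad\Big[\frac{\sigma}{n\xi},\infty\Big)
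$$

*are pairwise disjoint. They contain exactly $n_{\mathcal N},n_{\mathcal T},n_{\mathcal B}$ eigenvalues of $X$ and $n_{\mathcal B},n_{\mathcal T},n_{\mathcal N}$ eigenvalues of $S$, respectively. Thus they identify the three groups of eigenvectors of each matrix.*

*(iii) If $n_{\mathcal T}>0$, then*

$$
d\le n_{\mathcal T}+1\le n-1,\qquad\gamma\le\frac12,\qquad c\ge\frac{(n\hat\mu)^{\frac12-\gamma}}{\sqrt n}.
$$

*Proof.* (i) Apply (10) to $X$ with $U=\mathcal N$ and $U=\mathcal B^\perp$, and to $S$ with $U=\mathcal B$ and $U=\mathcal N^\perp$, omitting any zero subspace. Together with (6) and (8), this gives all the upper bounds.

The condition in (1) says that $X^{1/2}SX^{1/2}\succeq(\mu/\xi)I$, that is,

$$
S\succeq(\mu/\xi)X^{-1}. \tag{12}
$$

By monotonicity, $\lambda_{[i]}(X)\,\lambda_{[n-i+1]}(S)\ge\mu/\xi$ for every $i$. Dividing by the upper bounds gives all the lower bounds.

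(ii) The first bound in (11) is equivalent to each of the inequalities

$$
\frac{n\mu}{\sigma}<\frac{\mu}{c\,\xi(n\mu)^\gamma}\qquad\text{and}\qquad c(n\mu)^\gamma<\frac{\sigma}{n\xi}.
$$

The second is equivalent to $n\mu/\sigma<\sigma/(n\xi)$. So the intervals are disjoint, and the counts follow from (i).

(iii) If $n_{\mathcal T}>0$, then neither $\mathcal B$ nor $\mathcal N$ is $\{0\}$. Hence $n_{\mathcal T}\le n-2$, and Lemma 2.2 bounds $d$. The last line of (i), applied on the central path, gives $nc^2\ge(n\mu)^{1-2\gamma}$ for all $0<\mu\le\hat\mu$. Letting $\mu\to0$ gives $\gamma\le1/2$, and taking $\mu=\hat\mu$ gives the bound on $c$. $\square$

**Remark 2.** To recover the statements of MT, take their $\hat\mu$ and their exponent, which is admissible by Remark 1, and write $c=c'\sqrt n$.

- Parts (i) and (ii) give the bounds and the threshold of their Theorem 4.3. For $\xi=1$ they give those of Theorems 3.8 and 3.9.
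- When $n_{\mathcal T}>0$, part (iii) gives $2^{1-n}\le\gamma\le1/2$ and $c'\ge(n\hat\mu)^{1/2-\gamma}/n$, as in MT.

The constant $c$ does not depend on $\xi$, so one constant serves the central path and all its neighborhoods. When $n_{\mathcal T}>0$, our largest exponent $2^{1-d}$ is twice that of MT and is at least $2^{-n_{\mathcal T}}$.

### 3.4. Proximity to the optimal partition

It remains to show that the three groups of eigenvectors approach the optimal partition. Under (11), let $\mathcal B_X,\mathcal T_X,\mathcal N_X$ be spanned by the eigenvectors of $X$ with large, intermediate and small eigenvalues, respectively. Define $\mathcal N_S,\mathcal T_S,\mathcal B_S$ from $S$ in the same order.

**Theorem 3.4.** *Under the hypotheses of Theorem 3.3, including (11), put $\delta:=\sqrt{2cn\xi(n\mu)^\gamma/\sigma}$. Then*

$$
\|\Pi_{\mathcal B}-\Pi_{\mathcal B_X}\|\le\delta,\qquad
\|\Pi_{\mathcal N}-\Pi_{\mathcal N_X}\|\le\delta,\qquad
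\|\Pi_{\mathcal T}-\Pi_{\mathcal T_X}\|\le2\delta.
$$

*The same bounds hold for $\mathcal B_S,\mathcal N_S,\mathcal T_S$.*

*Proof.* Put $a:=\sigma/(n\xi)$. Theorem 3.3(i) and (12) give

$$
X\succeq a\,\Pi_{\mathcal B_X},\qquad S\succeq(\mu/\xi)X^{-1}\succeq a\,\Pi_{\mathcal N_X}.
$$

Subspaces $U,V$ of equal dimension satisfy $\|\Pi_U-\Pi_V\|^2=2(I-\Pi_U)\bullet\Pi_V$. Hence, by (8),

$$
\|\Pi_{\mathcal B}-\Pi_{\mathcal B_X}\|^2\le\frac2a(I-\Pi_{\mathcal B})\bullet X\le\delta^2,\qquad
\|\Pi_{\mathcal N}-\Pi_{\mathcal N_X}\|^2\le\frac2a(I-\Pi_{\mathcal N})\bullet S\le\delta^2.
$$

The third bound follows because each triple of projections sums to $I$. The bounds for $S$ follow by symmetry. $\square$

For fixed $\xi$ we have $\delta\to0$ as $\mu\to0$. Every accumulation point of the three groups of orthonormal eigenvectors therefore consists of orthonormal bases of $\mathcal B$, $\mathcal T$ and $\mathcal N$. This is the sense in which MT identify the optimal partition. Their Theorem 3.13 bounds these subspace distances on the central path, assuming a unique optimal solution and with an unspecified exponent. Theorem 3.4 needs no uniqueness and has exponent $\gamma/2$.

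The following variant of Example 3.3 in de Klerk (2006) shows that no square root in (9) can be saved in general.

**Example 3.5.** For $n\ge3$, minimize $X_{nn}$ subject to

$$
X_{11}=1,\qquad X_{kk}=X_{1,k+1}\quad(k=2,\dots,n-1),\qquad X\succeq0.
$$

For $s>0$, let $Y$ have $Y_{11}=1$ and $Y_{kk}=s^{2^{k-2}}/n$ for $k\ge2$. Set $Y_{1,k+1}=Y_{k+1,1}=Y_{kk}$ for $2\le k<n$, and let all other entries be zero. The Schur complement of its trailing diagonal block is $1-(n-2)/n>0$, so $Y$ is strictly feasible. The dual is strictly feasible too: take $y_2=\dots=y_{n-1}=-1$ and $y_1$ sufficiently negative. The unique optimal matrices are $X^*=e_1e_1^T$ and $S^*=e_ne_n^T$, so $n_{\mathcal T}=n-2$.

For $0<n\mu\le1$, choose $s=(n\mu)^{2^{2-n}}$, so that $Y\bullet S^*=\mu$. Apply (5) to $(X^\mu,S^\mu)$ and $(Y,S^*)$. It gives $Y\bullet S^\mu\le(n+1)\mu$. Since $S^\mu=\mu(X^\mu)^{-1}$, this implies $Y\preceq(n+1)X^\mu$. The leading $2\times2$ block of $Y$ is $\operatorname{diag}(1,s/n)$, so

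$$
\lambda_{[2]}(X^\mu)\ge\frac{(n\mu)^{2^{-n_{\mathcal T}}}}{n(n+1)}.
$$

Thus Theorem 3.3(i) fails for this problem with any exponent larger than $2^{-n_{\mathcal T}}$.

## 4. Concluding remarks

For problems that are strictly feasible on both sides, the identification theorem follows from the orthogonality identity (5), the recursion (9) and the Courant–Fischer theorem. Feasibility of the iterates is what makes the proof short, through the exact identity (3). We have not reproved Sturm's error bound for infeasible points, and we have not estimated the distance to the optimal set, which the theorem does not require.

The constant $c$ is explicit in terms of a strictly feasible solution and primal and dual reduction sequences. Such sequences are usually not known in advance. Bounding $c$ in terms of the input size, as MT do for $1/\sigma$, would require bounds on the certificates $Z_k$ under the normalization (4). We have not attempted this.
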